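\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator*{\osc}{osc}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\uin}{u^{\mathrm{in}}}
\newcommand{\uout}{u^{\mathrm{out}}}
\numberwithin{equation}{section}

\title{Failure of Global $L^2$ Convergence for\\ Mean-Field Stein Variational Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

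\begin{abstract}
On the torus, the mean-field Stein variational gradient flow with a Riesz kernel of order $s=1$ converges in $L^2$ from every bounded initial density. For $s>1$, Chizat, Colombo, Colombo and Fern\'andez-Real proved $L^2$ convergence for Sobolev data close to the target, and left the global case open. We show that global $L^2$ convergence is false. For the uniform target, every $s\in(1,2]$ and every dimension, there are H\"older initial densities whose $L^2$-norm grows like a power of $t$ along a sequence of times, although the relative entropy tends to zero. On the circle, for $3/2\le s\le 17/10$, these densities can be taken in the Sobolev class of the local theorem, so its smallness assumption cannot be removed. For every $s>1$ and every positive $C^2$ target $\pi$, convergence in $L^2$ fails for some initial density bounded by $(1+\eps)\pi$. The growth takes place inside a closing vacuum, whose closing time we control with a monotonicity formula for the small-scale part of the entropy.
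\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent (SVGD)~\cite{LW} moves a cloud of particles towards a target $\pi\propto e^{-V}$ along a velocity field built from $\nabla V$ and a kernel. With infinitely many particles and vanishing step size, their density $\rho_t$ solves a nonlocal continuity equation that decreases the relative entropy $\cH(\rho_t|\pi)$~\cite{Liu,LLN}. This equation has no diffusion, and the entropy controls $\rho_t$ only in $L\log L$.

We study whether $\rho_t$ nevertheless converges in $L^2$. We use the setting of Chizat, Colombo, Colombo and Fern\'andez-Real~\cite{CCCF}: the domain is the torus $\T^d$, and the kernel is that of $(-\Delta)^{-s}$.

\paragraph{What is known: local strong convergence} For $s=1$ and a regular target, every bounded initial density $\bar\rho$ gives a uniformly bounded solution, which converges exponentially in entropy and hence in $L^2$~\cite[Theorem~2.5]{CCCF}. For $s>1$, suppose that $V\in H^{\gamma+s}$ and
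\begin{equation}\label{eq:class}
\bar\rho\in H^\gamma(\T^d),\qquad \gamma>\max\{d/2,\,s-1\}.
\end{equation}
Then $\|\rho_t-\pi\|_{L^2}^2\lesssim t^{-\gamma/(s-1)}$, provided that $\cH(\bar\rho|\pi)$ lies below a threshold depending on these Sobolev norms~\cite[Theorem~2.2]{CCCF}.

\paragraph{What is not known: global strong convergence} Weak convergence to $\pi$ requires no smallness, at least for continuous kernels~\cite[Proposition~2.1]{CCCF}. One could therefore hope that the threshold only affects the rate. This is the first problem listed in~\cite[Section~5]{CCCF}:
\begin{center}
\emph{For $s>1$, does the flow converge in $L^2$ when it does not start close to the target?}
\end{center}

\paragraph{Main results} The answer is no, and the $L^2$-norm need not even stay bounded. For the uniform target and $1<s\le2$, Theorem~\ref{thm:growth} provides H\"older data such that
\[
\cH(\rho_t|\pi)\to0,\qquad\text{but}\qquad \|\rho_{t_k}-\pi\|_{L^2}^2\ge t_k^{\beta}\quad\text{for some }\beta>0\text{ and }t_k\to\infty .
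\]
In dimensions two and three, this covers the order $s=(d+1)/2$ suggested for practical use in~\cite{CCCF}. For $d=1$ and $3/2\le s\le 17/10$, the data can be chosen to satisfy~\eqref{eq:class}.

Two further results show that the case $s=1$ is exceptional. For every $s>1$, every dimension and every $V\in C^2$, some initial density $\bar\rho\le(1+\eps)\pi$ fails to converge in $L^2$ (Theorem~\ref{thm:warm}). For $1<s\le 2$, the uniform bound on the density fails even for $C^\infty$ data (Theorem~\ref{thm:smooth}). All these are long-time phenomena, since bounded solutions are global (Proposition~\ref{prop:gwp}). Global existence was also left open in~\cite{CCCF} for $1<s<d/2+1$.

\paragraph{Related work} Without smallness, the available rates for SVGD mostly concern the kernel Stein discrepancy of averaged iterates~\cite{Korba,LGLN}. Exponential decay of the entropy on $\R^d$ holds for suitable kernels with a Coulomb singularity~\cite{CSW}, while~\cite{DNS} gives obstructions to it for regular kernels.

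For the uniform target, the equation is also the Wasserstein gradient flow of the Riesz discrepancy studied in~\cite{KMD}. Lin and Rigollet~\cite{LR} prove global weak convergence of this flow for $C^2$ kernels, allowing vacuum, and construct solutions near equilibrium with a prescribed polynomial rate. Rosenzweig, Slep\v{c}ev and Wang~\cite{RSW} disprove global Polyak--\L{}ojasiewicz inequalities for Riesz discrepancies. On $\R^d$, they also bound the density by an exponential in time and ask whether uniform $L^p$ bounds hold. Theorem~\ref{thm:growth} shows that the periodic analogue of such bounds fails for $p\ge2$ and $1<s\le2$. The negative results just cited limit the speed of convergence. We know of no earlier solution of the equation studied here whose $L^2$-norm is unbounded.

Our monotonicity formula combines Vasicek's spacing entropy~\cite{Vas} with McCann's displacement convexity~\cite{McC}, in its one-dimensional form for singular kernels~\cite{CFP}. The distortion estimate inside the vacuum is a relative of the Koebe principle in interval dynamics~\cite{dMvS}. Baire's theorem has been used to obtain unbounded orbits for other equations, see~\cite{Hani,DE}.

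\paragraph{Organization} Section~\ref{sec:results} states the results and explains the mechanism. The proofs are in Section~\ref{sec:proof}, except for global well-posedness, which is in Appendix~\ref{app:gwp}. Section~\ref{sec:conclusion} lists what remains open.

\section{Setting and main results}\label{sec:results}

\subsection{Setting}

Let $\T^d=\R^d/\Z^d$, and for $a>0$ let $K_a$ be the zero-mean convolution kernel of $(-\Delta)^{-a}$. Fix $s>1$ and a probability density $\pi\propto e^{-V}$ with $V\in C^2(\T^d)$. The mean-field Stein variational gradient flow is
\begin{equation}\label{eq:SVGF}
\partial_t\rho+\diver(\rho v)=0,\qquad v_t=-\nabla K_s*\rho_t-K_s*(\rho_t\nabla V),\qquad \rho_0=\bar\rho .
\end{equation}
By a solution we mean a weakly continuous curve of probability densities, bounded in $L^\infty$ on bounded time intervals, that solves~\eqref{eq:SVGF} in distributions. We write $\cH(\rho|\pi)=\int\rho\log(\rho/\pi)$.

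\begin{prop}\label{prop:gwp}
For every bounded probability density $\bar\rho$, equation~\eqref{eq:SVGF} has a unique global solution, and $\|\rho_t\|_{L^\infty}\le e^{Ct}\|\bar\rho\|_{L^\infty}$ with $C=C(d,s,V)$. The velocity belongs to $C_tC^1_x$, and its flow $X_t$ satisfies
\begin{equation}\label{eq:lagr}
\rho_t(X_t)\,J_t=\bar\rho,\qquad J_t:=\det\nabla X_t .
\end{equation}
If $\bar\rho^n\to\bar\rho$ weakly-$*$ in $L^\infty$, then $X^n_t\to X_t$ and $J^n_t\to J_t$ uniformly on $\T^d$, for each $t$.
\end{prop}

In particular, for fixed $t$ and $1<p\le\infty$, the norm $\|\rho_t\|_{L^p}$ is sequentially weakly-$*$ lower semicontinuous as a function of $\bar\rho$.

\subsection{Statement of the main results}

The regularity of our examples is governed by the exponent
\begin{equation}\label{eq:kappa}
\kappa_s:=\frac{(s-1)4^{2-s}-1}{2-s}\quad\text{for }\tfrac32<s<2,\qquad \kappa_2:=\frac12 .
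\end{equation}
For $1<s\le 3/2$, we let $\kappa_s>0$ be the small constant defined in Lemma~\ref{lem:gain}.

\begin{thm}[Polynomial growth for $1<s\le 2$]\label{thm:growth}
Let $d\ge1$, $1<s\le2$ and $\pi=1$. There are $\beta>0$ and a H\"older continuous probability density $\bar\rho$, depending only on $x_1$ and vanishing only on $\{x_1=0\}$, such that
\begin{equation}\label{eq:growth}
\lim_{t\to\infty}\cH(\rho_t|\pi)=0,\qquad \limsup_{t\to\infty}\,t^{-\beta}\|\rho_t-\pi\|_{L^2}^2=\infty .
\end{equation}
If $s\ge 3/2$, one can in addition take $\bar\rho\in H^\gamma(\T^d)$, for any $\gamma$ and $\beta$ with
\begin{equation}\label{eq:exponents}
\frac12<\gamma<\frac12+\kappa_s,\qquad 0<\beta<\frac{\frac12+\kappa_s-\gamma}{(s-1)(2\gamma+1)} .
\end{equation}
\end{thm}

\begin{rmk}[Smallness cannot be removed]\label{rmk:class}
For $d=1$ and $3/2\le s\le17/10$, conditions~\eqref{eq:class} and~\eqref{eq:exponents} are compatible. The data then satisfy every assumption of~\cite[Theorem~2.2]{CCCF} except smallness.

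To see this, we need $\kappa_s>s-3/2$. This is clear for $s=3/2$. Otherwise, with $z=2-s$, it reads $p(z):=(1-z)4^z-1-z(\frac12-z)>0$ on $[0.3,0.5)$. Now $p(0.5)=0$, and $p(0.3)>0$ because $(1.06/0.7)^5<8$. Moreover $p$ is concave on $[0.3,0.5]$, since there
\[
p''(z)=2-4^z\log4\,\big(2-(1-z)\log 4\big)<2-2.1 .
\]
For $s=2$, the theorem reaches every $\gamma<1$, and $\gamma=1$ is the boundary of~\eqref{eq:class} when $d\le2$.
\end{rmk}

\begin{rmk}[Genericity]\label{rmk:generic}
For $d=1$, $3/2\le s\le 2$ and exponents as in~\eqref{eq:exponents}, property~\eqref{eq:growth} holds for a residual subset of the even probability densities in $H^\gamma(\T)$ that vanish at the origin.
\end{rmk}

With rougher data, the restrictions on $s$ and on the target disappear.

\begin{thm}[Non-convergence from warm starts for $s>1$]\label{thm:warm}
Let $d\ge1$, $s>1$, $V\in C^2(\T^d)$ and $\eps>0$. There is a probability density $\bar\rho\le(1+\eps)\pi$ such that $\limsup_{t\to\infty}\|\rho_t-\pi\|_{L^2}>0$.
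\end{thm}

Such a density satisfies $\int(\bar\rho-\pi)^2/\pi\le\eps$, so closeness in $L^2$ alone does not suffice either. Combining this with~\cite[Theorem~2.5]{CCCF} gives an exact threshold: for a smooth positive target and $s\ge1$, all bounded data converge in $L^2$ if and only if $s=1$.

Finally, the maximum principle of~\cite[Lemma~D.1]{CCCF} is lost as soon as $s$ exceeds $1$, however smooth the data are.

\begin{thm}[No maximum principle for $1<s\le2$]\label{thm:smooth}
Let $d\ge1$, $1<s\le2$ and $\pi=1$. There is a probability density $\bar\rho\in C^\infty(\T^d)$ such that $\limsup_{t\to\infty}\|\rho_t\|_{L^\infty}=\infty$.
\end{thm}

\subsection{Ideas of the proof}

By~\eqref{eq:lagr},
\begin{equation}\label{eq:L2}
\|\rho_t\|_{L^2}^2=\int\frac{\bar\rho^{\,2}}{J_t},
\end{equation}
so we want to place mass where the Jacobian will become small. Take an even density on the circle that vanishes on $[-r,r]$, and add near the origin a bump of mass $m$ and width $w$. The bump should be carried passively until the vacuum has shrunk to length about $m$. If the vacuum shrank uniformly, the bump would then contribute $m/w$ to~\eqref{eq:L2}. This is its initial height, so uniform compression gives no growth.

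The compression is not uniform. For $s\le2$, the strain $\partial_xv$ is convex in the vacuum, so the center contracts faster than the edges. We show that, while the material next to the edge spreads out, the center gains an extra factor $m^{a}$ with $a>0$. The contribution of the bump becomes $m^{1-a}/w$, which leaves room for H\"older regularity.

Since $a$ is small, the bump is passive only if the vacuum closes essentially within the time $m^{2-2s}$ predicted by scaling. Entropy dissipation alone gives $m^{1-2s}$. To recover the missing power, we split the entropy into a part visible at the mass scale $h$ and a remainder. The first part is controlled by the dissipation. The remainder turns out to be nonincreasing for every $h$, with no assumption of positivity or regularity. Baire's theorem then combines infinitely many bumps into one initial density.

\section{Proof of the main results}\label{sec:proof}

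Until the proof of Theorem~\ref{thm:warm}, we take $d=1$, $\pi=1$ and $\alpha:=2s-2\in(0,2]$, and we regard densities as periodic functions on $\R$. Set $G:=K_{s-1}$ and
\[
u_t:=\partial_xv_t=G*\rho_t,\qquad \cH(\rho):=\int_\T\rho\log\rho,\qquad I(\rho):=\int_\T\rho\,G*\rho=\|\rho-1\|_{\dot H^{-\alpha/2}}^2 .
\]
Let $\langle\,\cdot\,\rangle_{[x,x']}$ denote the mean over $[x,x']$. If $x(t)<x'(t)$ are trajectories of the flow, then
\begin{equation}\label{eq:rates}
\frac{d}{dt}\log(x'-x)=\langle u_t\rangle_{[x,x']},\qquad \partial_t\log J_t=u_t(X_t),\qquad \frac{d}{dt}\cH(\rho_t)=-I(\rho_t).
\end{equation}
The last identity follows from the second one and~\eqref{eq:lagr}.

The counterpart of $G$ on the line is
\[
g(x):=\frac{|x|^{\alpha-1}-1}{1-\alpha}\quad(\alpha\ne1),\qquad g(x):=-\log|x|\quad(\alpha=1).
\]
It decreases in $|x|$ and satisfies $g(1)=0$, $\int_0^1g=1/\alpha$ and $g(yz)=y^{\alpha-1}g(z)+g(y)$ for $y>0$. Its Fourier transform at the angular frequency $k\ne0$ is $c_\alpha^{-1}|k|^{-\alpha}$, with $c_\alpha>0$ and $c_2=1/2$. For $\alpha<2$, Poisson summation gives $G''(x)=c_\alpha(2-\alpha)\sum_{n\in\Z}|x+n|^{\alpha-3}$ on $(0,1)$. For $\alpha=2$, we have $G''=1$ there. In both cases $G$ is convex on $(0,1)$.

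\subsection{A monotonicity formula for the entropy}

For a bounded density $\rho$, let $Q(\xi):=\inf\{x\in\R:\int_0^x\rho>\xi\}$ be its quantile function. It satisfies $Q(\xi+1)=Q(\xi)+1$. For $0<h\le1$, define
\[
S_h(\xi):=\frac{Q(\xi+h)-Q(\xi)}{h},\qquad \cH_h(\rho):=-\int_0^1\log S_h(\xi)\,d\xi,\qquad \cF_h:=\cH-\cH_h .
\]
Note that $\|\rho\|_{L^\infty}^{-1}\le S_h\le1/h$. By Fubini's theorem, every $\varphi\in L^1(\T)$ satisfies
\begin{equation}\label{eq:fubini}
\int_0^1\frac1h\int_{Q(\xi)}^{Q(\xi+h)}\varphi(x)\,dx\,d\xi=\int_\T\varphi .
\end{equation}
The choice $\varphi=1$ gives $\int_0^1S_h=1$. The choice $\varphi=\rho\log\rho$ and Jensen's inequality give $\cF_h\ge0$.

\begin{lem}\label{lem:mono}
Along every solution, $t\mapsto\cF_h(\rho_t)$ is nonincreasing for each $h\in(0,1]$.
\end{lem}

\begin{proof}
Up to a translation in $\xi$, which does not affect $\cH_h$, the quantile function of $\rho_t$ is $X_t\circ Q_0$. Fix $t$, and for $\lambda\in[0,1]$ set $Q^\lambda(\xi):=(1-\lambda)Q(\xi)+\lambda Q(\xi+h)$. Let $\rho^\lambda$ be the image on $\T$ of Lebesgue measure on $[0,1]$ under $Q^\lambda$. It is a bounded density, and $\rho^0=\rho^1=\rho_t$. Since $G$ is convex on $(0,1)$,
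\[
I(\rho^\lambda)=\int_0^1\!\!\int_0^1G\big(Q^\lambda(\xi+\xi')-Q^\lambda(\xi)\big)\,d\xi'\,d\xi\le(1-\lambda)I(\rho^0)+\lambda I(\rho^1)=I(\rho_t).
\]
By~\eqref{eq:rates} and the Cauchy--Schwarz inequality for the nonnegative quadratic form $I$,
\[
-\frac{d}{dt}\cH_h(\rho_t)=\int_0^1\!\!\int_0^1u_t(Q^\lambda(\xi))\,d\xi\,d\lambda=\int_0^1\!\!\int_\T\rho^\lambda\,G*\rho_t\;d\lambda\le I(\rho_t)=-\frac{d}{dt}\cH(\rho_t).\qedhere
\]
\end{proof}

The other part of the entropy is controlled by the dissipation.

\begin{lem}\label{lem:coercive}
Let $h=2^{-n}$ with $n\ge1$, and let $\Lambda\ge1$. If $\cF_{h'}(\rho)\le\Lambda h'$ for all $h'\in[h,1]$, then
\[
\cH_h(\rho)\lesssim \Lambda\, n\,h^{-\alpha}I(\rho).
\]
\end{lem}

\begin{proof}
\textbf{Step 1: (Lower bound on the spacings).} Let $h'\in[h/2,1/4]$ be dyadic. We have
\[
4\Lambda h'\ge\cH_{h'}-\cH_{4h'}=\int_0^1\Big[\log S_{4h'}(\xi)-\frac14\sum_{j=0}^3\log S_{h'}(\xi+jh')\Big]d\xi .
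\]
Since $S_{4h'}(\xi)$ is the mean of the four numbers $S_{h'}(\xi+jh')$, the integrand is nonnegative and at least $\frac14\log\frac{S_{4h'}(\xi)}{64\,S_{h'}(\xi)}$. On any interval $[\xi_0,\xi_0+h']$ we have $S_{h'}\le2S_{2h'}(\xi_0)$. Integrating over this interval only, we get
\[
\log\frac{\inf S_{4h'}}{\inf S_{2h'}}\le16\Lambda+\log128\le21\Lambda .
\]
As $S_1=1$, it follows that $S_h\ge e^{-21\Lambda n}$. Therefore
\begin{equation}\label{eq:step1}
\cH_h=\int_0^1(S_h-1-\log S_h)\lesssim\Lambda n\int_0^1\frac{(S_h-1)^2}{S_h+1}.
\end{equation}

\noindent\textbf{Step 2: (Comparison with the dissipation).} Let $F(x):=\int_0^x(\rho-1)$, $F_h(x):=\langle F\rangle_{[x-h/2,x+h/2]}$ and $W:=F-F_h$. Since $\min\{1,|hk|^{-2}\}\le|hk|^{-\alpha}$, Plancherel's identity gives
\begin{equation}\label{eq:planch}
\|F_h'\|_{L^2}^2+h^{-2}\|W\|_{L^2}^2\lesssim h^{-\alpha}I(\rho).
\end{equation}
Fix $\xi$, and write $x=Q(\xi)$, $x'=Q(\xi+h)$, $S=S_h(\xi)$ and $A(\xi)=h^{-1}\int_x^{x'}|F_h'|^2$.

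Suppose first that $S\ge4$. The integral of $1+F_h'$ over $[x+h/2,x'-h/2]$ is at most $\int_x^{x'}\rho=h$, so $\int_x^{x'}|F_h'|\ge(S-2)h$. By Cauchy--Schwarz, $A(\xi)\ge(S-2)^2/S\ge S/4$.

Suppose now that $S\le4$. From $F(x')-F(x)=(1-S)h$ we get
\[
|S-1|\le\min\big\{3,\ h^{-1}|W(x)|+h^{-1}|W(x')|+2A(\xi)^{1/2}\big\}.
\]
With $\Theta(z):=\min\{1,z^2/h^2\}$, we thus have in both cases
\[
\frac{(S-1)^2}{S+1}\lesssim A(\xi)+\Theta(W(x))+\Theta(W(x')).
\]
By~\eqref{eq:fubini}, $\int_0^1A=\|F_h'\|_{L^2}^2$. Moreover $\rho=1+F_h'+W'$, and $\int_\T\Theta(W)W'=0$ by periodicity. Hence
\[
\int_0^1\Theta(W(Q(\xi)))\,d\xi=\int_\T\Theta(W)(1+F_h')\le2h^{-2}\|W\|_{L^2}^2+\|F_h'\|_{L^2}^2 .
\]
The claim follows from~\eqref{eq:step1} and~\eqref{eq:planch}.
\end{proof}

\subsection{Compression inside a vacuum}

Fix $0<r<1/4$ and a bounded even probability density $f$ that vanishes on $[-r,r]$ and is monotone on each of finitely many intervals covering $\T$. We say that $f$ has an \emph{edge of order} $q\ge1$ if
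\[
f(x)=c\,(x-r)^{q-1}\quad\text{on }(r,r+\delta_0],\qquad\text{for some }c>0\text{ and }0<\delta_0<r .
\]
We consider the initial data
\begin{equation}\label{eq:data}
\bar\rho=(1-\mu)f+\eta,\qquad \mu:=\int_\T\eta,
\end{equation}
where $0\le\eta\le1$ is even and supported in $[-r/4,r/4]$. In this subsection, constants may depend on $s$, $f$, $r$ and the exponents we fix, but not on $\eta$ or on the small parameter $m$. By uniqueness, $\rho_t$ is even and $X_t$ is odd. We set $\ell(t):=X_t(r)\in(0,1/2)$.

We first bound the time needed to close the vacuum.

\begin{lem}\label{lem:time}
Let $m$ be sufficiently small and $\mu\le m$. There is $T\lesssim m^{-\alpha}|\log m|^3$ such that
\[
\ell(T)\lesssim m,\qquad\int_0^{2\ell(T)}\rho_T\lesssim m .
\]
If $\alpha>1$, then also $\int_0^T\ell^{\alpha-1}\,dt\lesssim m^{-1}|\log m|^3$.
\end{lem}

\begin{proof}
\textbf{Step 1: (The initial datum).} Let $B:=\|\bar\rho\|_{L^\infty}$. In the formula
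\[
\cF_h(\bar\rho)=\int_0^1\big[\log S_h+\log\bar\rho(Q)\big]d\xi,
\]
the two terms are at most $\log(1/h)$ and $\log B$. The labels $\xi$ belonging to $\eta$ therefore contribute at most $\mu\log(B/h)$. The other labels form finitely many intervals $(\xi_1,\xi_2)$, each corresponding to an interval where $\bar\rho$ is monotone. For $\xi\in(\xi_1,\xi_2-h)$, we have $S_h(\xi)\le1/\bar\rho(Q(\xi))$ in the increasing case, and $S_h(\xi)\le1/\bar\rho(Q(\xi+h))$ in the decreasing case. After cancellation, each such interval contributes at most $h\log(B/h)$. By Lemma~\ref{lem:mono}, for a suitable $C\ge1$ and $\Lambda:=C|\log m|$,
\[
\cF_h(\rho_t)\le\Lambda h\qquad\forall h\in[m,1],\quad\forall t\ge0 .
\]

\noindent\textbf{Step 2: (Decay of the entropy).} Let $h\in[m,1/2]$ be dyadic. Lemma~\ref{lem:coercive} gives $\cH(\rho_t)\le\Lambda h+C\Lambda^2h^{-\alpha}I(\rho_t)$. Set $t_h:=C\Lambda^3h^{-\alpha}$. By~\eqref{eq:rates} and Gr\"onwall's lemma,
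\begin{equation}\label{eq:tail}
\int_{t_h}^\infty I(\rho_t)\,dt\le\cH(\rho_{t_h})\le\Lambda h+e^{-\Lambda}\log B\le2\Lambda h .
\end{equation}
Taking $h\in[m,2m)$, we find $T\in[t_h,2t_h]$ with $I(\rho_T)\le m^{1+\alpha}$.

\noindent\textbf{Step 3: (Size of the vacuum).} Fix a smooth $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$. For $L\le1/2$, duality between $\dot H^{\alpha/2}$ and $\dot H^{-\alpha/2}$ gives
\begin{equation}\label{eq:test}
\Big|\int\chi(x/L)\,(\rho_t-1)\,dx\Big|\lesssim L^{(1-\alpha)/2}I(\rho_t)^{1/2}.
\end{equation}
For $L=\ell(t)$, the left-hand side is at least $\ell-\mu$. Thus $\ell\lesssim m+I(\rho_t)^{1/(1+\alpha)}$, and in particular $\ell(T)\le Cm$. At time $T$, the choice $L=4Cm$ in~\eqref{eq:test} bounds the mass of $[0,2\ell(T)]$ by a multiple of $m$.

If $\alpha>1$, the bound on $\ell$, Jensen's inequality and~\eqref{eq:tail} give $\int_{t_h}^{4t_h}\ell^{\alpha-1}dt\lesssim t_hh^{\alpha-1}\lesssim\Lambda^3/h$. These intervals cover $[t_{1/2},T]$, and $t_{1/2}\lesssim\Lambda^3$. Summing over dyadic $h\ge m$ proves the last claim.
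\end{proof}

Next, we separate the strain generated by $\eta$ from the rest. For $\alpha<2$ and even $\rho$,
\[
u(x)-u(0)=c_\alpha\int_0^\infty\big[g(y-x)+g(y+x)-2g(y)\big]\rho(y)\,dy .
\]
Indeed, the bracket is even and integrable in $y$, with Fourier transform $2c_\alpha^{-1}(\cos kx-1)|k|^{-\alpha}$, so the identity can be checked on Fourier modes. For $\alpha=2$, we have $u''=1-\rho$ instead. It follows that on $x\ge0$, up to an additive function of time,
\[
u=\uin+\uout,\qquad \uin(x):=c_\alpha\int_{-\ell}^{\ell}g(x-y)\rho_t(y)\,dy,
\]
where, with $\phi(z):=g(1-z)+g(1+z)$,
\[
\uout(x):=\begin{cases}\displaystyle c_\alpha\int_\ell^\infty y^{\alpha-1}\phi(x/y)\rho_t(y)\,dy&\text{if }\alpha<2,\\[2ex]
\displaystyle \frac{x^2}{2}-\int_\ell^\infty(x-y)_+\,\rho_t(y)\,dy&\text{if }\alpha=2 .\end{cases}
\]
The sign that drives the construction is that of the coefficients in
\begin{equation}\label{eq:series}
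\phi(z)=2\sum_{j\ge1}\frac{(2-\alpha)(3-\alpha)\cdots(2j-\alpha)}{(2j)!}\,z^{2j},\qquad 0\le z<1 .
\end{equation}
We define
\[
P(t):=\langle\uout\rangle_{[0,\ell]}\ge0,\qquad \tau(t):=\int_0^tP,\qquad \omega(t):=\osc_{[0,2\ell]}\uin .
\]
By~\eqref{eq:rates}, the contribution of $\uin$ to the logarithmic derivative of a ratio of two lengths inside $[0,2\ell]$ is at most $\omega$ in absolute value. The next lemma shows that $\tau$ measures the extra compression of the center.

\begin{lem}\label{lem:distortion}
If $\int_0^T\omega\le1$, then $J_t(y)\approx\ell(t)\,e^{-\tau(t)}$ for all $t\le T$ and $|y|\le r/4$.
\end{lem}

\begin{proof}
By~\eqref{eq:series}, or directly if $\alpha=2$, we have on $[0,\ell)$
\[
\uout(x)=\sum_{j\ge1}(2j+1)\,p_j\,(x/\ell)^{2j},\qquad p_j\ge0,\quad\sum_jp_j=P .
\]
Hence $z:=X_t(r/4)/\ell<1$ satisfies $\frac{d}{dt}\log z\le-(1-z^2)P+\omega$. This first gives $z\le e/4$, so $z^2\le1/2$, and then $z^2\le e^{-\tau}$. For $0\le y\le r/4$, we deduce $0\le\uout(X_t(y))\lesssim z^2P\le e^{-\tau}\tau'$. By~\eqref{eq:rates},
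\[
\Big|\frac{d}{dt}\log\frac{J_t(y)}{\ell e^{-\tau}}\Big|\lesssim e^{-\tau}\tau'+\omega ,
\]
and the right-hand side has integral at most $2$.
\end{proof}

We now show that the material next to the edge cannot spread out unless $\tau$ grows.

\begin{lem}\label{lem:gain}
For $\alpha\le1$, set $\kappa_s:=\frac{\alpha}{48}e^{-3-4/\alpha}$. Let $0<\alpha\le 2$ and $0<\kappa<\kappa_s$, and let $f$ have an edge of order $q$. If $\int_0^T\omega\le1$ and $X_T(r+\delta)\ge2\ell(T)$ for some $\delta\in(0,\delta_0]$, then
\[
\tau(T)\ge\kappa\log(1/\delta)-C .
\]
\end{lem}

\begin{proof}
For $\alpha<2$, let $\Psi(z):=\int_0^z\phi=\int_{1-z}^{1+z}g$, so that
\begin{equation}\label{eq:Psi}
\int_0^x\uout=c_\alpha\int_\ell^\infty y^\alpha\,\Psi(x/y)\rho_t(y)\,dy .
\end{equation}

\noindent\textbf{Step 1: (The case $\alpha>1$).} Fix $\kappa'\in(\kappa,\kappa_s)$. We claim that there is $\zeta_0\in(0,1)$, depending only on $\alpha$ and $\kappa'$, such that
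\begin{equation}\label{eq:claim}
\int_0^{(1+\zeta)\ell}\uout\le(1+\zeta)^{1+1/\kappa'}\ell P\qquad\forall\zeta\in[0,\zeta_0].
\end{equation}
For $\alpha=2$, this holds because $\uout\le x^2/2$ and $P=\ell^2/6$. For $\alpha<2$, the function $z\Psi'(z)/\Psi(z)$ is nondecreasing on $(0,1)$, since $\Psi$ is a power series with nonnegative coefficients. It is continuous near $z=1$, where its value is
\[
\frac{\phi(1)}{\Psi(1)}=\frac{2-2^{\alpha-1}}{2-2^\alpha/\alpha}=1+\frac1{\kappa_s}.
\]
It is thus at most $1+1/\kappa'$ on some interval $(0,1+\zeta_0]$. Hence $\Psi((1+\zeta)z)\le(1+\zeta)^{1+1/\kappa'}\Psi(z)$ for $z\le1$ and $\zeta\le\zeta_0$, and~\eqref{eq:Psi} gives~\eqref{eq:claim}.

Now let $\zeta(t):=X_t(r+\delta)/\ell-1$. After decreasing $\zeta_0$, we have, as long as $\zeta\le\zeta_0$,
\[
\frac{d}{dt}\log\zeta=\langle u\rangle_{[\ell,(1+\zeta)\ell]}-\langle u\rangle_{[0,\ell]}\le\Big(\frac{(1+\zeta)^{1+1/\kappa'}-1}{\zeta}-1\Big)P+\omega\le\frac P\kappa+\omega .
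\]
Since $\zeta(0)=\delta/r$ and $\zeta(T)\ge1$, we obtain $\tau(T)\ge\kappa\big(\log(\zeta_0r/\delta)-1\big)$.

\smallskip
\noindent\textbf{Step 2: (The case $\alpha\le1$).} Here $\phi(1)=\infty$, so we follow the layers of the edge one at a time. Let $x_j(t):=X_t(r+2^{-j}\delta_0)$, and let $n$ be the largest integer with $2^{-n}\delta_0\ge\delta$. For $j\le n$, let $T_j$ be the first time at which $x_j=2\ell$. Then $T_0<\dots<T_n\le T$.

We first show that consecutive layers stay separated. For $t\le T_j$, set $D:=x_j-\ell\le\ell$ and $R:=(x_j-x_{j+1})/D$. Then $R(0)=1/2$ and
\[
\frac{d}{dt}\log R=\langle u\rangle_{[x_{j+1},x_j]}-\langle u\rangle_{[\ell,x_j]} .
\]
The part of $\uout$ coming from $y\ge x_j$ is increasing on $[0,x_j)$ by~\eqref{eq:series}, so its contribution is nonnegative. For $y\in[\ell,x_j]$, the kernel $y^{\alpha-1}\phi(x/y)$ equals
\[
D^{\alpha-1}g\big((x-y)/D\big)+g(x+y)
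\]
up to a term independent of $x$. As $x$ ranges over $[\ell,x_j]$, the second summand oscillates by at most $D(2\ell)^{\alpha-2}\le D^{\alpha-1}$. The function $g((x-y)/D)$ is nonnegative there, with mean at most $2/\alpha$. It is at least $g(R)\ge\log(1/R)$ when both $x$ and $y$ lie in $[x_{j+1},x_j]$. Finally, $[x_{j+1},x_j]$ carries the fraction $1-2^{-q}\ge1/2$ of the mass $m_j$ of $[\ell,x_j]$. Altogether,
\[
\frac{d}{dt}\log R\ge c_\alpha m_jD^{\alpha-1}\Big(\frac12\log\frac1R-\frac2\alpha-1\Big)-\omega .
\]
Thus $\frac{d}{dt}\log R\ge-\omega$ whenever $R\le e^{-2-4/\alpha}$, and so $R\ge R_*:=e^{-3-4/\alpha}$ on $[0,T_j]$. In particular, $x_{j+1}\le(2-R_*)\ell$ at time $T_j$.

Next we bound the speed of $x_{j+1}$. By~\eqref{eq:series}, $z^3/3\le\Psi(z)\le z^3\Psi(1)$ for $z\le1$. Also $\Psi\le\int_{-1}^1g=2/\alpha$, so $\Psi(z)\le2z^3/\alpha$ for all $z\ge0$. By~\eqref{eq:Psi}, $\langle\uout\rangle_{[0,x]}\le24P/\alpha$ for $x\le2\ell$. Hence $\frac{d}{dt}\log(x_{j+1}/\ell)\le24P/\alpha+\omega$ until time $T_{j+1}$, and
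\[
\frac{R_*}{2}\le\log\frac{2}{2-R_*}\le\frac{24}{\alpha}\big(\tau(T_{j+1})-\tau(T_j)\big)+\int_{T_j}^{T_{j+1}}\omega .
\]
Summing over $j<n$ gives $\tau(T)\ge\kappa_sn-1$, where $n\ge\log(\delta_0/\delta)-1$.
\end{proof}

It remains to check that a small $\eta$ is passive. We measure its size by
\[
\cN(\eta):=\sup_{x\in\R}\int_{-r/4}^{r/4}|x-y|^{-(1-\alpha)_+}\eta(y)\,dy .
\]
Note that $\cN(\eta)\ge\mu$, with equality when $\alpha\ge1$.

\begin{prop}\label{prop:compress}
Let $a=0$, or let $f$ have an edge of order $q$ and let $0<a<\kappa_s/q$. Fix $A>0$ and $\eps\in(0,1)$. If $m$ is sufficiently small and
\[
\cN(\eta)\le A\,m^{1+a(1-\alpha)_++\eps},
\]
then the solution starting from~\eqref{eq:data} satisfies, at some time $t\le m^{-\alpha-\eps}$,
\begin{equation}\label{eq:compress}
\|\rho_t\|_{L^2}^2\gtrsim m^{-1-a}\|\eta\|_{L^2}^2,\qquad\|\rho_t\|_{L^\infty}\gtrsim m^{-1-a}\|\eta\|_{L^\infty}.
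\end{equation}
\end{prop}

\begin{proof}
Let $T$ be given by Lemma~\ref{lem:time}. Let $T'\le T$ be the largest time such that $\int_0^{T'}\omega\le1$ and $\ell e^{-\tau}\ge m^{1+a}$ on $[0,T']$. By Lemma~\ref{lem:distortion},
\begin{equation}\label{eq:Jlower}
J_t(y)\gtrsim m^{1+a}\qquad\text{for }t\le T'\text{ and }|y|\le r/4 .
\end{equation}
We estimate $\omega$ on $[0,T']$ in three cases.
\begin{itemize}
\item If $\alpha>1$, then $g$ is H\"older continuous of exponent $\alpha-1$, so $\omega\lesssim\mu\,\ell^{\alpha-1}$.
\item If $\alpha=1$, then $\rho_t\lesssim m^{-1-a}$ on $[-\ell,\ell]$ by~\eqref{eq:Jlower}. Splitting the integral defining $\uin$ at $|x-y|=m^{3+a}$ gives $\omega\lesssim(\mu+m^2)|\log m|$.
\item If $\alpha<1$, given $x$, let $X_t(x')$ be the point of $X_t([-r/4,r/4])$ closest to it. By~\eqref{eq:Jlower}, $|x-X_t(y)|\gtrsim m^{1+a}|x'-y|$ for $|y|\le r/4$. Hence $\omega\lesssim m^{-(1+a)(1-\alpha)}\cN(\eta)\lesssim m^{\alpha+\eps}$.
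\end{itemize}
In each case, Lemma~\ref{lem:time} gives $\int_0^{T'}\omega\lesssim m^\eps|\log m|^4$, which is less than $1$ for small $m$.

Therefore either $\ell e^{-\tau}=m^{1+a}$ at time $T'$, or $T'=T$. In the second case, we claim that $\ell e^{-\tau}\lesssim m^{1+a}$ at time $T$. For $a=0$, this follows from $\ell(T)\lesssim m$. For $a>0$, take $\delta=Cm^{1/q}$ with $C$ so large that $\int_r^{r+\delta}\bar\rho>\int_0^{2\ell(T)}\rho_T$. Conservation of mass forces $X_T(r+\delta)\ge2\ell(T)$. Lemma~\ref{lem:gain} with $\kappa=aq$ then gives $e^{-\tau(T)}\lesssim m^a$, which proves the claim.

In both cases, Lemma~\ref{lem:distortion} yields $J_{T'}\lesssim m^{1+a}$ on $[-r/4,r/4]$. We conclude by~\eqref{eq:lagr} and~\eqref{eq:L2}.
\end{proof}

\subsection{Proof of the theorems}

A solution on $\T$ with $\pi=1$ is also a solution on $\T^d$, viewed as a function of $x_1$. It therefore suffices to prove Theorems~\ref{thm:growth} and~\ref{thm:smooth} for $d=1$.

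Let $E$ be one of the spaces $C^\theta(\T)$ with $0<\theta<1$, $H^\gamma(\T)$ with $1/2<\gamma<1$, or $C^\infty(\T)$. Let $\mathcal A$ be the set of even, piecewise monotone probability densities in $E$ that vanish near the origin. Its closure $\mathcal Y$ in $E$ is a complete metric space.

We use the following perturbations. Fix a smooth unimodal $\psi\ge0$, supported in $[0,1]$, with maximum $1$. Given $b\le1$, $w>0$ and an integer $n\ge1$ with $nw\le r/16$, let $\eta$ be the even function given by
\[
\eta(x):=b\sum_{j=0}^{n-1}\psi\Big(\frac{x-\frac r8(1+j/n)}{w}\Big),\qquad 0\le x\le\tfrac12 .
\]
Then, for $\theta\ge0$ and with $\alpha':=\min\{\alpha,1\}$,
\begin{equation}\label{eq:eta}
\|\eta\|_{L^2}^2\approx nb^2w,\qquad\|\eta\|_{C^\theta}\lesssim bw^{-\theta},\qquad\cN(\eta)\lesssim bw^{\alpha'}+nbw .
\end{equation}
In the last bound, the first term accounts for the two bumps closest to $x$. The others contribute at most a multiple of $bw\sum_{j=1}^n(j/n)^{\alpha'-1}\lesssim nbw$. For $n=1$, we also have $\|\eta\|_{H^\gamma}\lesssim bw^{1/2-\gamma}$.

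\begin{proof}[Proof of Theorem~\ref{thm:growth} and Remark~\ref{rmk:generic}]
By lower semicontinuity, the sets
\[
U_N:=\big\{\bar\rho\in\mathcal Y:\ \|\rho_t\|_{L^2}^2>N(1+t)^\beta\text{ for some }t\ge0\big\}
\]
are open. We show that they are dense for suitable $E$ and $\beta$.

Suppose that $x_+^{q-1}$ belongs locally to $E$. Then the elements of $\mathcal A$ with an edge of order $q$ are dense in $\mathcal Y$. Indeed, let $f_0\in\mathcal A$ vanish on $[-2r,2r]$. We mix it with a small multiple of an even density that is supported in $r\le|x|\le2r$, is unimodal on $[r,2r]$, has such an edge, and is smooth away from $\pm r$. It thus suffices to approximate a fixed $f\in\mathcal A$ with an edge of order $q$ by data~\eqref{eq:data} lying in $U_N$.

\smallskip
\noindent\textbf{Step 1: (The case $s\ge3/2$).} Let $\gamma,\beta$ satisfy~\eqref{eq:exponents}, and let $E=H^\gamma(\T)\subset C^{\gamma-1/2}(\T)$. By~\eqref{eq:exponents}, we can choose $q>\gamma+1/2$, $0<a<\kappa_s/q$ and $\eps\in(0,1)$ such that
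\begin{equation}\label{eq:choice}
\frac1q+a-1-2\eps>\beta(\alpha+\eps).
\end{equation}
Note that $x_+^{q-1}\in H^\gamma_{\mathrm{loc}}$. Take $n=1$, $w=m^{1/q}$ and $b=m^{1+\eps}/w$. Then $\cN(\eta)\lesssim m^{1+\eps}$ and $\|\eta\|_{H^\gamma}\lesssim m^\eps$. By Proposition~\ref{prop:compress}, at some time $t\le m^{-\alpha-\eps}$,
\[
\|\rho_t\|_{L^2}^2\gtrsim m^{1+2\eps-1/q-a}.
\]
As $m\to0$, the data converge to $f$ in $E$, and by~\eqref{eq:choice} they eventually lie in $U_N$.

\smallskip
\noindent\textbf{Step 2: (The case $s<3/2$).} Here $\alpha<1$. Fix $q=2$, $a=\kappa_s/4$ and $\eps=a\alpha/2$. Let $E=C^\theta(\T)$ with $0<\theta<a\alpha^2/8$, and let $\beta=a/8$. Take
\[
b=m^{a\alpha/4},\qquad w^\alpha=m^{1+a-3a\alpha/4},\qquad n=\lceil w^{\alpha-1}\rceil .
\]
Then $nw\approx w^\alpha\to0$. By~\eqref{eq:eta}, $\cN(\eta)\lesssim bw^\alpha=m^{1+a(1-\alpha)+\eps}$. Also $\|\eta\|_{C^\theta}\to0$, because $w\ge m^{2/\alpha}$. By Proposition~\ref{prop:compress}, at some time $t\le m^{-\alpha-\eps}$,
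\[
\|\rho_t\|_{L^2}^2\gtrsim m^{-1-a}\,b^2w^\alpha=m^{-a\alpha/4}.
\]
Since $\beta(\alpha+\eps)<a\alpha/4$, the data again lie in $U_N$ for small $m$.

\smallskip
\noindent\textbf{Step 3: (Baire's theorem).} The sets $U_N':=\{\bar\rho\in\mathcal Y:\bar\rho>0\text{ on }1/N\le|x|\le1/2\}$ are open. They are also dense. Indeed, we can mix any $f_0\in\mathcal A$ with a small multiple of a smooth density in $\mathcal A$ that is constant outside a tiny neighborhood of the origin. By Baire's theorem, $\bigcap_N(U_N\cap U_N')$ is dense in $\mathcal Y$. Its elements vanish only at the origin. They satisfy the second part of~\eqref{eq:growth}, because solutions are bounded on bounded time intervals.

For $E=H^\gamma$, the space $\mathcal Y$ contains every even density $\bar\rho\in H^\gamma$ with $\bar\rho(0)=0$. To see this, note that $(\bar\rho-\delta)_+\to\bar\rho$ in $H^\gamma$ as $\delta\to0$, by dominated convergence in the Gagliardo seminorm. We then mollify, interpolate piecewise linearly, and normalize. This gives Remark~\ref{rmk:generic}.

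\smallskip
\noindent\textbf{Step 4: (The entropy).} For the initial datum, $S_h\to1/\bar\rho(Q)$ almost everywhere as $h\to0$. The functions $\log S_h$ are uniformly integrable, since $S_h$ is bounded below and has mean $1$. Hence $\cF_h(\bar\rho)\to0$. By~\eqref{eq:rates}, there are times $t_k\to\infty$ with $I(\rho_{t_k})\to0$. Then $\rho_{t_k}\to1$ weakly, the quantile functions converge uniformly to the identity, and $\cH_h(\rho_{t_k})\to0$ for fixed $h$. By Lemma~\ref{lem:mono}, $\lim_{t\to\infty}\cH(\rho_t)\le\cF_h(\bar\rho)$ for every $h$, so this limit is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $E=C^\infty(\T)$, and fix $f\in\mathcal A$ and an integer $k\ge1$. Take $n=1$, $w=m^{1/(k+2)}$ and $b=m\,w^{-\alpha'/2}$. By~\eqref{eq:eta}, $\|\eta\|_{C^k}\to0$ as $m\to0$, and $\cN(\eta)\lesssim m\,w^{\alpha'/2}$. Proposition~\ref{prop:compress} with $a=0$ gives $\sup_t\|\rho_t\|_{L^\infty}\gtrsim w^{-\alpha'/2}\to\infty$. Thus the open sets $\{\bar\rho\in\mathcal Y:\sup_t\|\rho_t\|_{L^\infty}>N\}$ are dense, and we conclude by Baire's theorem.
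\end{proof}

The last proof uses only Proposition~\ref{prop:gwp}. The dimension, the order $s>1$ and the target are now arbitrary.

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Let $\mathcal B$ be the set of probability densities bounded by $(1+\eps)\pi$. It is compact and metrizable in the weak-$*$ topology. Suppose that $\rho_t\to\pi$ in $L^2$ for every $\bar\rho\in\mathcal B$. Then the closed sets
\[
\mathcal B_N:=\Big\{\bar\rho\in\mathcal B:\ \int\rho_t^2/\pi\le1+\eps/2\ \text{ for all }t\ge N\Big\}
\]
cover $\mathcal B$. By Baire's theorem, some $\mathcal B_N$ has an interior point $\bar\rho$. Mixing it with a small multiple of $\pi$, we may assume that $\bar\rho>0$.

Choose sets $E_k$ such that $\bar\rho^k:=(1+\eps)\pi\mathbf 1_{E_k}$ has the same mass as $\bar\rho$ on each cube of the grid of side $1/k$. Then $\bar\rho^k\to\bar\rho$ weakly-$*$, so $\bar\rho^k\in\mathcal B_N$ for large $k$. Since $(\bar\rho^k)^2=(1+\eps)\pi\bar\rho^k$, Proposition~\ref{prop:gwp} gives, for fixed $t\ge N$,
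\[
1+\frac\eps2\ \ge\int\frac{(\rho_t^k)^2}{\pi}=(1+\eps)\int\frac{\pi\,\bar\rho^k}{J_t^k\,\pi(X_t^k)}\ \xrightarrow[k\to\infty]{}\ (1+\eps)\int\pi\,Y_t,\qquad Y_t:=\frac{\rho_t}{\pi}\circ X_t .
\]
On the other hand, $\int|Y_t-1|\,\bar\rho=\int|\rho_t-\pi|\,\rho_t/\pi\to0$ as $t\to\infty$. Since $\bar\rho>0$, this shows that $Y_t\to1$ in measure. Fatou's lemma gives $\liminf_t\int\pi Y_t\ge1$, and hence $1+\eps/2\ge1+\eps$, a contradiction.
\end{proof}

\section{Conclusion and limitations}\label{sec:conclusion}

For Riesz kernels smoother than the Coulomb kernel, the Stein flow does not converge in $L^2$ from all bounded data. Decay of the entropy is compatible with polynomial growth of the $L^2$-norm, even under the regularity assumptions of the local theory. The following questions remain.
\begin{itemize}
\item \textbf{From H\"older to smooth data.} Our $L^2$ examples satisfy~\eqref{eq:class} only for $d=1$, for a bounded range of $s$, and with $\gamma$ slightly above the threshold. We do not claim that $\kappa_s$ is optimal. For $C^\infty$ data we obtain growth in $L^\infty$, but we do not know whether $L^2$ convergence can fail.
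\item \textbf{From vacuum to positive data.} The constructions rely on zeros of $\bar\rho$. They do not address initial densities that are bounded below.
\item \textbf{From $s\le2$ to smoother kernels.} The convexity of $G$ and the signs in~\eqref{eq:series} both require $s\le2$. For $s>2$, or for non-uniform targets, we prove non-convergence but not growth.
\end{itemize}

\appendix

\section{Global well-posedness for bounded data}\label{app:gwp}

Local well-posedness is discussed in~\cite[Section~2.2]{CCCF}, and we include the short argument for completeness. The global bound uses the repulsive sign of the kernel, as in~\cite[Theorem~1.2]{RSW}. The additional point is that the term containing $\nabla V$ is less singular and can be absorbed.

\begin{proof}[Proof of Proposition~\ref{prop:gwp}]
Write $v(x)=\int k(x,y)\rho(y)\,dy$, where
\[
k(x,y):=-\nabla K_s(x-y)-K_s(x-y)\nabla V(y).
\]
Fix $0<\theta<\min\{1,2s-2\}$. Since $(-\Delta)^{-s}$ maps $L^\infty$ into $C^{2,\theta}$, we have $\|v\|_{C^{1,\theta}}\le C_0\|\rho\|_{L^\infty}$. The heat kernel $p_\sigma$ of $\T^d$ satisfies
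\begin{equation}\label{eq:heat}
K_a=\frac1{\Gamma(a)}\int_0^\infty(p_\sigma-1)\,\sigma^{a-1}d\sigma,\qquad|\nabla^jp_\sigma|\lesssim\sigma^{-j/2}p_{2\sigma}.
\end{equation}
It follows that $|\nabla_yk(x,y)|\lesssim|x-y|^{\theta-d}$, and hence
\[
|k(x,y)-k(x,y')|\lesssim|y-y'|\,\big(|x-y|^{\theta-d}+|x-y'|^{\theta-d}\big).
\]
For $d=1$, this is obtained by integrating along the shorter arc from $y$ to $y'$. For $d\ge2$, one integrates along a path of length $\lesssim|y-y'|$ that stays at distance $\gtrsim\min\{|x-y|,|x-y'|\}$ from $x$. Consequently, if $\rho=X_\#\bar\rho$ and $\rho'=X'_\#\bar\rho$, their velocities satisfy
\begin{equation}\label{eq:stab}
\|v-v'\|_{L^\infty}\lesssim\big(\|\rho\|_{L^\infty}+\|\rho'\|_{L^\infty}\big)\|X-X'\|_{L^\infty}.
\end{equation}

Consider the continuous vector fields on $[0,T]\times\T^d$ with spatial Lipschitz constant at most $2C_0\|\bar\rho\|_{L^\infty}$. To such a field, with flow $X_t$, associate the velocity of $(X_t)_\#\bar\rho$. If $T\|\bar\rho\|_{L^\infty}$ is small, this map preserves the class, and by~\eqref{eq:stab} it is a contraction in the uniform norm. Every bounded solution is transported by its Lipschitz velocity, so we obtain local existence and uniqueness. By~\eqref{eq:stab}, $v$ is Lipschitz in time with values in $L^\infty$. By interpolation, $v\in C_tC_x^1$, and~\eqref{eq:lagr} follows.

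For $0<\delta<1/2$, formula~\eqref{eq:heat} gives
\[
|\nabla K_s|\le C_\delta+C\int_0^\delta\sigma^{s-3/2}p_{2\sigma}\,d\sigma\le C_\delta+C\delta^{1/2}\int_0^1\sigma^{s-2}p_\sigma\,d\sigma ,
\]
while $K_{s-1}\ge\Gamma(s-1)^{-1}\int_0^1\sigma^{s-2}p_\sigma\,d\sigma-C$. Choosing $\delta$ small in terms of $\|\nabla V\|_{L^\infty}$, we find
\[
\diver_xk(x,y)=K_{s-1}(x-y)-\nabla K_s(x-y)\cdot\nabla V(y)\ge-C .
\]
Since $\rho_t$ is a probability density, $\diver v_t\ge-C$ and $J_t\ge e^{-Ct}$. This proves the $L^\infty$ bound, and the solution is therefore global.

Finally, let $\bar\rho^n\to\bar\rho$ weakly-$*$. On a bounded time interval, the velocities $v^n$ are bounded in $C^{1,\theta}$ and uniformly Lipschitz in time with values in $L^\infty$. They are thus precompact in $C_tC_x^1$. Along a convergent subsequence, the flows and their Jacobians converge uniformly, and $\rho^n_t$ converges weakly-$*$ to a solution with datum $\bar\rho$. By uniqueness, the whole sequence converges.
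\end{proof}

\end{document}
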